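# A Closed-Form Estimator for the Couplings of a Multi-Group Curie-Weiss Model with Exponentially Small Bias and Optimal Sample Size at All Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-group Curie-Weiss model describes a population of interacting voters. Ballesteros, Naumkin, and Toth showed that the couplings of non-interacting groups can be estimated, outside an interval around the critical point, at a cost independent of the population. We construct a closed-form estimator which requires neither restriction and whose bias is exponentially small in the group sizes. It is asymptotically normal, satisfies a large deviation principle, and obeys finite-sample bounds which are uniform over all large populations and all phases. For $M$ large groups with bounded local fields, it reaches accuracy $\varepsilon$ with probability $1-\delta$ from order $(M+\ln(1/\delta))/\varepsilon^2$ observations in operator norm, and from order $M+\ln(M/\delta)/\varepsilon^2$ observations entrywise. We prove that no estimator improves on either order.

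**MSC 2020**: 62F10, 62C20, 82B20, 60F10

**Keywords**: Curie-Weiss model, Interacting groups, Large population approximation, Sample complexity, Large deviations

## 1 Introduction

A ferromagnet can be idealised as a collection of spins with values $\pm1$ which prefer to agree. In the Ising model only neighbours on a lattice influence one another, while in the Curie-Weiss model all pairs do. If the spins are read as votes, the Curie-Weiss model becomes a model of collective decisions. A population divided into $M$ groups of sizes $N_1,\dots,N_M$ is then described by a coupling matrix $J$. Its diagonal entries $\beta_\lambda$ measure cohesion inside the groups, and its other entries measure influence between them. The statistical task is to recover $J$ from $n$ independent observations of the whole vote.

Inversion formulas based on the thermodynamic limit were studied in [10], and at low temperature in [11]. For non-interacting groups, the maximum likelihood estimator was analysed in [2]. Pseudo-likelihood estimation of a single parameter goes back, in this setting, to [6, 5]. The general results of Dagan, Daskalakis, Dikkala, and Kandiros [7, Corollaries 2 and 5], applied to our model without external field, bound the Frobenius error by order $M\sqrt{\ln(n\sum_\lambda N_\lambda)/n}$. The resulting sample size is quadratic in $M$ and grows with the population.

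Our starting point is the main theorem of Ballesteros, Naumkin, and Toth [1, Theorem 14]. It treats non-interacting groups whose couplings avoid a prescribed interval around 1. Their estimator needs no partition function. It converges to a value which tends to the true parameter as the groups grow, is asymptotically normal, and satisfies a large deviation principle. For large groups, errors of size $\varepsilon$ have probability at most $C_\varepsilon e^{-B_\varepsilon n}$. An extension to two interacting groups [3, Theorem 5.2] recovers $J$ when $I-J$ is positive definite. At low temperature it estimates the magnetisations instead.

By changing the estimator, we improve the theorem of [1] in four respects.

1. Any number of groups may interact, with couplings of either sign and with external fields. Critical points and low temperature phases are included.
2. The bias is exponentially small in the group sizes. We show that the bias in [1] is of exact order $1/N$ for $0<\beta<1$.
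3. The deviation bound becomes $\exp(CM-cn\varepsilon^2)$ in operator norm, with a corresponding bound for every principal submatrix. The sample sizes which follow are optimal in $M$, in the accuracy, and in the confidence level.
4. For non-interacting groups, the exponent is of order $n$, $n\ln N$, and $nN$ at high, critical, and low temperature, respectively. Each of these orders is optimal.

The estimator uses a known upper bound $L$ on the local fields, on which all constants depend. Like the estimator in [1], it is not exactly consistent for a fixed population.

Several of our tools are borrowed. Removing a partition function through integration by parts is the idea behind score matching [13]. Harmonic numbers serve as nearly unbiased estimates of logarithms in entropy estimation [12]. We use a Hubbard-Stratonovich transformation with a shifted matrix as in [4], and the small-ball method of [15]. One of our lower bounds adapts Eldan's comparison of Wishart matrices [9]; see also [16]. The main new step is Proposition 14. It controls the estimator without any concentration of the voting margins themselves, and so it is unaffected by phase transitions.

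Section 2 defines the model. Section 3 introduces the estimator and states Proposition 6 and Theorems 8 and 9, which are proved in Section 4. Section 5 determines the optimal sample sizes. Auxiliary results are in the Appendix.

## 2 The Curie-Weiss Model

Let $\mathbb N_M:=\{1,\dots,M\}$, and let $X_{\lambda i}\in\{-1,1\}$ be the vote of individual $i\in\mathbb N_{N_\lambda}$ in group $\lambda\in\mathbb N_M$. The voting margins and their normalised versions are
$$S_\lambda:=\sum_{i=1}^{N_\lambda}X_{\lambda i},\qquad Y_\lambda:=S_\lambda/\sqrt{N_\lambda}.$$

**Definition 1.** Let $J$ be a real symmetric $M\times M$ matrix and $h\in\mathbb R^M$. The *Curie-Weiss model* $\mathbb P_{J,h}$ gives a configuration with margins $s$ and normalised margins $y$ a probability proportional to
$$\exp\Big(\tfrac12y^\top Jy+\sum_\lambda h_\lambda s_\lambda\Big).$$

The model of [1] is the case $J=\operatorname{diag}(\beta_1,\dots,\beta_M)$, $h=0$. We write $\mathbb P_0$ for the uniform distribution $\mathbb P_{0,0}$.

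**Definition 2.** Fix $L>1$. The pair $(J,h)$ is *admissible* if
$$|h_\lambda|+\sum_\mu|J_{\lambda\mu}|\sqrt{N_\mu/N_\lambda}\le L,\qquad\lambda\in\mathbb N_M.\tag{1}$$

Condition (1) bounds the total field acting on any one voter. It is the bounded width condition of [7, 14]. In the model of [1], it reads $\max_\lambda|\beta_\lambda|\le L$, whatever the group sizes. Since $J$ is similar to the matrix $(J_{\lambda\mu}\sqrt{N_\mu/N_\lambda})$, condition (1) implies $\|J\|\le L$.

**Notation 3.** The letters $c,C$ denote positive constants which depend only on $L$ and may change from line to line. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, $\mathbb V$ for variance, and $\operatorname{sym}K:=(K+K^\top)/2$. For $A\subset\mathbb N_M$, $K_{AA}$ is the principal submatrix and $N_A:=\min_{\lambda\in A}N_\lambda$. A random variable $\zeta$ is called *sub-Gaussian* if $\mathbb E\exp(\zeta^2/C^2)\le2$.

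## 3 Estimation of $J$ Using a Large Population Approximation

### 3.1 The Estimator $\hat J$

**Definition 4.** Let $H_l:=\sum_{j=1}^l1/j$, with $H_0=0$, and let $B:=2L+3$. For $s\in\{-N,-N+2,\dots,N\}$ set
$$\phi_N(s):=\tfrac12\big(H_{(N+s)/2}-H_{(N-s)/2}\big),\qquad\psi_N(s):=\max\{-B,\min\{B,\phi_N(s)\}\}.$$
Define
$$\Psi_\lambda:=\sqrt{N_\lambda}\,\psi_{N_\lambda}(S_\lambda),\qquad U_\lambda:=\Psi_\lambda-(JY)_\lambda-\sqrt{N_\lambda}\,h_\lambda.$$

To motivate these quantities, interpolate $\binom N{(N+s)/2}$ by the Gamma function. Its logarithmic derivative in $s$ is $-\phi_N(s)$. If $Y$ were a continuous variable, integration by parts would suggest $\mathbb EU=0$ and $\mathbb E\,UY^\top=I$. These equations are linear in $J$, and we solve their empirical version.

**Definition 5.** Given $n>M$ independent observations, let $\mathbf Y$ and $\mathbf\Psi$ be the $n\times M$ matrices whose rows are the observed values of $Y$ and $\Psi$. Let $\Pi_0:=I_n$ if $h$ is known to vanish, and $\Pi_0:=I_n-\frac1n\mathbf 1\mathbf 1^\top$ otherwise. Set $T:=\mathbf Y^\top\Pi_0\mathbf Y$ and
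$$\hat J:=\operatorname{sym}\Big[\big(\mathbf\Psi^\top\Pi_0\mathbf Y-(n-M)I\big)T^{-1}\Big].\tag{2}$$
If $T$ is singular, we set $\hat J:=\infty$, the added point in the one-point compactification of the symmetric matrices, and regard all errors as infinite.

Given the margins, computing (2) takes $O(nM)$ evaluations of the digamma function and $O(nM^2)$ arithmetic operations, regardless of the population. No regime has to be identified.

### 3.2 Main Results of the Article

Throughout, $(J,h)$ is admissible. The first result shows in particular that $\hat J$ is finite with high probability.

**Proposition 6.** *If $n\ge CM$, then $T\succeq cnI$ with probability at least $1-e^{-cn}$.*

To state the main theorem, we need the population version of (2).

**Definition 7.** For a probability measure $\nu$ on the configurations, let $\Sigma(\nu):=\mathbb E_\nu YY^\top$ and $\Lambda(\nu):=\mathbb E_\nu\Psi Y^\top$. If $\Pi_0\ne I_n$, use the corresponding covariance matrices instead. Put
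$$F(\nu,\tau):=\operatorname{sym}\big[(\Lambda(\nu)-\tau I)\Sigma(\nu)^{-1}\big],$$
with the value $\infty$ if $\Sigma(\nu)$ is singular. For $\nu=\mathbb P_{J,h}$ we omit the argument and set
$$\tilde K:=(\Lambda-I)\Sigma^{-1},\quad\tilde J:=\operatorname{sym}\tilde K,\quad\bar Y:=Y-\mathbb EY,\quad\bar U:=\Psi-\mathbb E\Psi-\tilde K\bar Y.$$

The matrix $\Sigma$ is invertible because $\mathbb P_{J,h}$ has full support. If $h=0$, then $\mathbb EY=\mathbb E\Psi=0$, so both conventions give the same $\tilde J$.

**Theorem 8.** *For all $M$, all group sizes, and all admissible $(J,h)$:*

1. *$\hat J\to\tilde J$ almost surely as $n\to\infty$.*
2. *$|\tilde J_{\lambda\mu}-J_{\lambda\mu}|\le C\exp(-c\min\{N_\lambda,N_\mu\})$ for all $\lambda,\mu$.*
3. *$\sqrt n(\hat J-\tilde J)$ converges in distribution to a centred Gaussian matrix with the same covariance as $\operatorname{sym}(\bar U\bar Y^\top\Sigma^{-1})$.*
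4. *$\hat J$ satisfies a large deviation principle with speed $n$ and good rate function*
$$\mathcal I(K):=\inf\{\mathrm{KL}(\nu\,\|\,\mathbb P_{J,h}):F(\nu,1)=K\},$$
*which vanishes only at $\tilde J$. Moreover, let $\emptyset\ne A\subset\mathbb N_M$ and $0<\varepsilon\le1$. If $n\ge CM$ and $N_A\ge C\ln(2|A|/\varepsilon)$, then*
$$\mathbb P\big\{\|(\hat J-J)_{AA}\|\ge\varepsilon\big\}\le\exp\big(C|A|-cn\varepsilon^2\big).\tag{3}$$

When the groups are known not to interact and $h=0$, we apply Definition 5 to each group separately. For a group of size $N$ with coupling $\beta$ and observed margins $S^{(1)},\dots,S^{(n)}$, this gives
$$\hat\beta=N\,\frac{\sum_tS^{(t)}\psi_N(S^{(t)})-(n-1)}{\sum_t(S^{(t)})^2}.$$
Theorem 8 with $M=1$ provides its limit $\tilde\beta$ and its asymptotic variance $\sigma_N^2$. Let $f_N(\beta):=\ln\mathbb E_0e^{\beta Y^2/2}\ge0$ be the normalised log-partition function.

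**Theorem 9.** *Let $\beta\in[0,L]$, $n\ge2$, and $0<\varepsilon\le1$.*

1. *$|\tilde\beta-\beta|\le Ce^{-cN}$. In contrast, for fixed $0<\beta<1$, the limit of the estimator in [1] satisfies*
$$1-\frac N{\mathbb ES^2}=\beta-\frac{\beta}{(1-\beta)N}+o(1/N).$$
2. *$\sigma_N^2\le C/(1+f_N(\beta))$. As $N\to\infty$, $\sigma_N^2$ tends to $2(1-\beta)^2$ if $\beta<1$ and to $0$ if $\beta\ge1$.*
3. *If $N\ge C\ln(2/\varepsilon)$, then*
$$\mathbb P\{|\hat\beta-\beta|\ge\varepsilon\}\le C\exp\big(-c\varepsilon^2n(1+f_N(\beta))\big).$$
*As $N\to\infty$, $1+f_N(\beta)$ is of order $1$, $\ln N$, and $N$ for $\beta<1$, $\beta=1$, and $\beta>1$, respectively.*
4. *If $\beta\ge2\varepsilon$, every estimator $\check\beta$ with $\mathbb P_0\{|\check\beta|<\varepsilon\}\ge\frac12$ satisfies $\mathbb P\{|\check\beta-\beta|\ge\varepsilon\}\ge\frac12e^{-nf_N(\beta)}$.*

**Remark 10.** The estimators of non-interacting groups are independent. Hence Theorems 8 and 9 give counterparts of all four statements of [1, Theorem 14], with the same limiting variances and without an excluded interval. At high temperature, accuracy $\varepsilon$ requires groups of size at least of order $1/\varepsilon$ in [1], whereas order $\ln(1/\varepsilon)$ suffices here.

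## 4 Proofs of Proposition 6 and Theorems 8 and 9

### 4.1 Approximation for a Single Group

Consider one group of size $N$. Let $P_b$, with expectation $E_b$, be the law of independent votes with mean $\tanh b$, and put $\xi:=(S-N\tanh b)/\sqrt N$. Hoeffding's inequality gives $P_b\{|\xi|\ge u\}\le2e^{-u^2/2}$ for all $b\in\mathbb R$.

**Lemma 11.** *Let $|b|\le B-1$.*

1. *$\sqrt N|\psi_N(S)-b|\le C(1+|\xi|)$, and $P_b\{\psi_N(S)\ne\phi_N(S)\}\le Ce^{-cN}$.*
2. *For $|\theta|\le\pi/4$, $\big|E_b\big[(\phi_N(S)-b-i\theta)e^{i\theta S}\big]\big|\le Ce^{-cN}$.*

*Proof.* Let $d:=\tanh(B-\frac12)-\tanh(B-1)$. If $|\xi|\le d\sqrt N$, then $|S/N|\le\tanh(B-\frac12)$. The expansion $H_l=\ln l+\text{const}+O(1/l)$ then gives
$$|\phi_N(S)-\operatorname{artanh}(S/N)|\le C/N.$$
Thus $\sqrt N|\phi_N(S)-b|\le C(1+|\xi|)$, and $|\phi_N(S)|\le B$ once $N\ge C$. Truncation does not increase the distance to $b$. If $|\xi|>d\sqrt N$, then $\sqrt N|\psi_N(S)-b|\le2B|\xi|/d$, and this case has probability at most $2e^{-d^2N/2}$. This proves statement 1.

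For statement 2, let $w:=b+i\theta$, $p:=(1+e^{-2w})^{-1}$, and $q:=1-p=(1+e^{2w})^{-1}$. Since $\operatorname{Re}e^{\pm2w}\ge0$, we have $|p|,|q|\le\rho:=(1+e^{-4B})^{-1/2}<1$. From $H_l=\int_0^1\frac{1-x^l}{1-x}\,dx$ we obtain
$$\sum_{l=0}^N\binom Nlp^lq^{N-l}H_l=\int_0^1\frac{1-(q+px)^N}{1-x}\,dx=\sum_{j=1}^N\frac{1-q^j}j.$$
We subtract the same identity with $p$ and $q$ exchanged, and find
$$E_b\big[(\phi_N(S)-w)e^{i\theta S}\big]=\Big(\frac{\cosh w}{\cosh b}\Big)^N\Big(\frac12\sum_{j=1}^N\frac{p^j-q^j}j-w\Big).$$
The full series $\frac12\sum_{j\ge1}(p^j-q^j)/j$ equals $w$. This holds for real $w$, and therefore in the whole range by analytic continuation. As $|\cosh w|\le\cosh b$, the modulus of the last display is at most $\rho^N/(1-\rho)$. ∎

Set $\gamma:=L+1$. For $a\in\mathbb R$, let $\pi_a$ be the law on $\{-1,1\}^N$ with weights $\exp(as-\gamma s^2/(2N))$.

**Lemma 12.** *Under $\pi_a$, the variable $Y-\mathbb EY$ is sub-Gaussian for every $a$. If $|a|\le B-1$, then $\mathbb VY\ge c$, and*
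$$W:=\sqrt N\big(\psi_N(S)+\gamma S/N-a\big)$$
*is sub-Gaussian with $|\mathbb EW|\le Ce^{-cN}$.*

*Proof.* Let $b$ solve $b+\gamma\tanh b=a$, so that $|b|\le|a|$. Completing the square gives
$$\frac{d\pi_a}{dP_b}=\frac{e^{-\gamma\xi^2/2}}{E_be^{-\gamma\xi^2/2}},\qquad W=\sqrt N(\psi_N(S)-b)+\gamma\xi.$$
By Jensen's inequality, the denominator lies in $[e^{-\gamma/2},1]$. Hence $\pi_a\le CP_b$, and both sub-Gaussian claims follow from Hoeffding's inequality and Lemma 11.

Let $|a|\le B-1$, so that $\sigma^2:=E_b\xi^2=\cosh^{-2}b\ge c$. Let $\xi'$ be an independent copy of $\xi$ under $P_b$. Jensen's inequality for the probability density $(\xi-\xi')^2/(2\sigma^2)$ yields
$$\mathbb VY\ge\tfrac12E_b\big[(\xi-\xi')^2e^{-\gamma(\xi^2+\xi'^2)/2}\big]\ge\sigma^2\exp\Big(-\frac\gamma{4\sigma^2}E_b\big[(\xi-\xi')^2(\xi^2+\xi'^2)\big]\Big)\ge c.$$

It remains to bound the mean. Let $W^0$ be $W$ with $\phi_N$ in place of $\psi_N$. Since $|\phi_N|\le N$, statement 1 of Lemma 11 gives $\mathbb E|W-W^0|\le Ce^{-cN}$. For $\omega\sim\mathcal N(0,\gamma)$, the identity $\mathbb E_\omega e^{i\omega\xi}=e^{-\gamma\xi^2/2}$ and its derivative in $\xi$ show that
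$$E_b\big[W^0e^{-\gamma\xi^2/2}\big]=\mathbb E_\omega E_b\Big[\big(\sqrt N(\phi_N(S)-b)-i\omega\big)e^{i\omega\xi}\Big].$$
For $|\omega|\le\pi\sqrt N/4$, the inner expectation has modulus at most $C\sqrt Ne^{-cN}$, by Lemma 11 with $\theta=\omega/\sqrt N$. For the remaining $\omega$, its modulus is at most $\sqrt N(N+B)+|\omega|$, and the Gaussian tail bounds their contribution by $Ce^{-cN}$. ∎

### 4.2 Decoupling of the Groups

Let $Q:=J+\gamma I$, so that $I\preceq Q\preceq(2L+1)I$. Let $G\sim\mathcal N(0,I_M)$ be independent of the votes, and set
$$\Gamma:=Q^{1/2}G,\qquad\Xi:=Q^{-1/2}G,\qquad Z:=Y+\Xi,\qquad a_\lambda:=h_\lambda+(QZ)_\lambda/\sqrt{N_\lambda}.$$
These variables are used only in the proofs.

**Lemma 13.** *Given $Z$, the groups are independent with laws $\pi_{a_\lambda}$. If $|\Gamma_\lambda|\le\sqrt{N_\lambda}$, then $|a_\lambda|\le B-1$. Furthermore,*
$$U=\Gamma+V+R,$$
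*where, given $Z$, the coordinates of $V$ are independent, centred, and sub-Gaussian, and*
$$|R_\lambda|\le Ce^{-cN_\lambda}+C\big(|\Gamma_\lambda|-\tfrac12\sqrt{N_\lambda}\big)_+.\tag{4}$$

*Proof.* Up to an additive constant, the joint log-density of the votes and $Z$ is
$$\tfrac12y^\top Jy+\sum_\lambda h_\lambda s_\lambda-\tfrac12(z-y)^\top Q(z-y)=\sum_\lambda\Big(a_\lambda s_\lambda-\frac{\gamma s_\lambda^2}{2N_\lambda}\Big)-\tfrac12z^\top Qz.$$
This proves the first claim. Since $QZ=JY+\gamma Y+\Gamma$, condition (1) gives $|a_\lambda|\le L+\gamma+|\Gamma_\lambda|/\sqrt{N_\lambda}$. As $L+\gamma+1=B-1$, the second claim follows. The same formula for $QZ$ shows that
$$W_\lambda:=U_\lambda-\Gamma_\lambda=\sqrt{N_\lambda}\big(\psi_{N_\lambda}(S_\lambda)+\gamma S_\lambda/N_\lambda-a_\lambda\big).$$
Define
$$V_\lambda:=\big(W_\lambda-\mathbb E[W_\lambda\mid Z]\big)\mathbb 1_{\{|a_\lambda|\le B-1\}},\qquad R:=W-V.$$
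Lemma 12 gives the properties of $V$, and it gives (4) when $|a_\lambda|\le B-1$. Otherwise $|\Gamma_\lambda|>\sqrt{N_\lambda}$, and
$$|R_\lambda|=|U_\lambda-\Gamma_\lambda|\le(B+L)\sqrt{N_\lambda}+|\Gamma_\lambda|\le C\big(|\Gamma_\lambda|-\tfrac12\sqrt{N_\lambda}\big).\qquad∎$$

### 4.3 Proof of Proposition 6

Fix a unit vector $v$ and $z\in\mathbb R$, and let $\zeta:=\langle v,Y\rangle-z$. By Lemma 13,
$$\mathbb P\{|a_\lambda|\le B-1\}\ge\mathbb P\{|\Gamma_\lambda|\le1\}\ge c_1$$
for some $c_1>0$ depending only on $L$. The variable $\sum_\lambda v_\lambda^2\mathbb 1_{\{|a_\lambda|\le B-1\}}$ lies in $[0,1]$ and has mean at least $c_1$. It is therefore at least $c_1/2$ with probability at least $c_1/2$.

On this event, which depends only on $Z$, Lemmas 12 and 13 give $\mathbb V(\zeta\mid Z)\ge c$. They also bound the conditional fourth central moment of $\zeta$ by $C$. Hence $\mathbb E[\zeta^4\mid Z]\le C\,\mathbb E[\zeta^2\mid Z]^2$ on this event, and the Paley-Zygmund inequality yields
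$$\mathbb P\{|\langle v,Y\rangle-z|>c_2\}\ge c_2$$
for all $v$ and $z$, with $c_2>0$ depending only on $L$.

Each of these sets is a disjoint union of two open half-spaces. Let $n\ge CM$. By statement 4 of Theorem 18, with probability at least $1-e^{-cn}$ every one of them contains at least $c_2n/2$ observations. Finally, $v^\top Tv=\sum_t(\langle v,Y^{(t)}\rangle-z)^2$, where $z$ is either 0 or the sample mean of $\langle v,Y\rangle$. Thus $v^\top Tv\ge c_2^3n/2$ for all unit vectors $v$. ∎

### 4.4 A Self-Normalised Bound

We now let the field vary between observations. This will allow us to condition on some of the groups.

**Proposition 14.** *Consider $n$ independent observations of $k$ groups, each of size at least $N_*$, with admissible parameters $(J,h^{(t)})$, $t\in\mathbb N_n$. Let $\mathbf Y$ and $\mathbf U$ be the $n\times k$ matrices of values of $Y$ and $U$. Let $\Pi$ be a deterministic orthogonal projection of rank $r$ on $\mathbb R^n$. For $u\ge1$ set*
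$$\Delta:=\sqrt{k+u}+\sqrt{nk}\,e^{-cN_*}.$$
*With probability at least $1-Ce^{-u}$, all $v\in\mathbb R^k$ satisfy*
$$\big|(\mathbf U^\top\Pi\mathbf Y-rI)v\big|\le C\Delta\big(|\Pi\mathbf Yv|+(\sqrt n+\Delta)|v|\big).\tag{5}$$

*Proof.* Apply the construction of Section 4.2 independently to each observation, and denote the resulting $n\times k$ matrices by bold letters. From $\mathbf W=\mathbf U-\mathbf\Gamma$ and $\mathbf Z=\mathbf Y+\mathbf\Xi$ we obtain the identity
$$\mathbf U^\top\Pi\mathbf Y-rI=\mathbf W^\top\Pi\mathbf Z+\mathbf\Gamma^\top\Pi\mathbf Y-\mathbf U^\top\Pi\mathbf\Xi+Q^{1/2}(\mathbf G^\top\Pi\mathbf G-rI)Q^{-1/2}.\tag{6}$$
We will treat the first term conditionally on $\mathbf Z$, and the next two conditionally on the votes.

The Frobenius norm of the matrix with entries $(|\Gamma_{t\lambda}|-\frac12\sqrt{N_\lambda})_+$ is a $C$-Lipschitz function of $\mathbf G$. Its mean is at most $C\sqrt{nk}\,e^{-cN_*}$. By (4) and Gaussian concentration, $\|\mathbf R\|_F\le C\Delta$ with probability at least $1-e^{-u}$.

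Let $P_Z,P_Y,P_U$ be the orthogonal projections onto the column spaces of $\Pi\mathbf Z$, $\Pi\mathbf Y$, $\Pi\mathbf U$. Each has rank at most $k$. Given $\mathbf Z$, the projection $P_Z$ is fixed, and the entries of $\mathbf V$ are independent, centred, and sub-Gaussian. Given the votes, $P_Y$ and $P_U$ are fixed, and $\mathbf G$ is standard Gaussian. By Theorem 18, with probability at least $1-Ce^{-u}$,
$$\|P_Z\mathbf V\|,\ \|P_Y\mathbf G\|,\ \|P_U\mathbf G\|\le C\Delta,\qquad\|\mathbf V\|,\ \|\mathbf G\|\le C(\sqrt n+\Delta),$$
$$\|\mathbf G^\top\Pi\mathbf G-rI\|\le C\Delta(\sqrt n+\Delta).$$
Since $\mathbf W=\mathbf V+\mathbf R$, these events imply $\|P_Z\mathbf W\|\le C\Delta$ and $\|\mathbf U\|,\|\mathbf\Xi\|\le C(\sqrt n+\Delta)$. Therefore
$$\begin{aligned}
|\mathbf W^\top\Pi\mathbf Zv|&\le\|P_Z\mathbf W\|\,|\Pi\mathbf Zv|\le C\Delta\big(|\Pi\mathbf Yv|+(\sqrt n+\Delta)|v|\big),\\
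|\mathbf\Gamma^\top\Pi\mathbf Yv|&\le\|P_Y\mathbf\Gamma\|\,|\Pi\mathbf Yv|\le C\Delta|\Pi\mathbf Yv|,\\
\|\mathbf U^\top\Pi\mathbf\Xi\|&\le\|\mathbf U\|\,\|P_U\mathbf\Xi\|\le C\Delta(\sqrt n+\Delta).
\end{aligned}$$
Inserting these bounds into (6) proves (5). ∎

### 4.5 Proof of Theorem 8

Let $\nu_n$ be the empirical measure of the sample, so that $\hat J=F(\nu_n,1-M/n)$.

**Statements 1 and 3.** Statement 1 follows from the strong law of large numbers and the invertibility of $\Sigma$. Let $K$ be the matrix in square brackets in (2). When $T$ is invertible,
$$K-\tilde K=\big(\Lambda(\nu_n)-\tilde K\Sigma(\nu_n)-(1-M/n)I\big)\Sigma(\nu_n)^{-1}.$$
The first factor equals $\frac1n\sum_t\big(\bar U^{(t)}\bar Y^{(t)\top}-I\big)+O_{\mathbb P}(1/n)$. Its summands are bounded, and they are centred because $\mathbb E\,\bar U\bar Y^\top=\Lambda-\tilde K\Sigma=I$. The central limit theorem and Slutsky's theorem give statement 3.

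**The large deviation principle.** We claim that $F$ is continuous for $\tau\in[\frac12,1]$. Only points at which $\Sigma(\nu)$ is singular need attention. Suppose $\Sigma(\nu)$ has smallest eigenvalue $\kappa>0$, with unit eigenvector $v$. The Cauchy-Schwarz inequality gives $|v^\top\Lambda(\nu)v|\le\sqrt\kappa\max|\Psi|$. Hence
$$v^\top F(\nu,\tau)v\le\frac{\sqrt\kappa\max|\Psi|-\frac12}\kappa\longrightarrow-\infty\qquad(\kappa\to0),$$
which proves the claim.

By Sanov's theorem, the pair $(\nu_n,1-M/n)$ satisfies a large deviation principle. Its rate function is $\mathrm{KL}(\nu\|\mathbb P_{J,h})$ for $\tau=1$ and infinite otherwise. The contraction principle (Theorem 19) gives the rate function $\mathcal I$. By compactness, the infimum defining $\mathcal I$ is attained whenever it is finite. So $\mathcal I$ vanishes only at $\tilde J$.

**Statement 2 and the bound (3).** Let $k:=|A|$, and let a single subscript $A$ select columns. Condition on $\mathbf Y_{A^c}$. The observations of the groups in $A$ are then independent, with coupling matrix $J_{AA}$ and fields
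$$h^{(t)}_\lambda=h_\lambda+\sum_{\mu\notin A}J_{\lambda\mu}Y^{(t)}_\mu/\sqrt{N_\lambda}.$$
These parameters are admissible by (1), and their matrix of values of $U$ is $\mathbf U_A$. Let $\Pi$ be $\Pi_0$ minus the orthogonal projection onto the column space of $\Pi_0\mathbf Y_{A^c}$. This projection is fixed under the conditioning, so Proposition 14 applies.

Suppose also that $T\succeq cnI$. The rank $r$ of $\Pi$ then satisfies $0\le r-(n-M)\le k$. The matrix $T_A:=\mathbf Y_A^\top\Pi\mathbf Y_A$ is a Schur complement of $T$, and block inversion gives
$$(T^{-1})_{AA}=T_A^{-1},\qquad(\Pi_0\mathbf YT^{-1})_A=\Pi\mathbf Y_AT_A^{-1}.$$
In particular, $\|T_A^{-1}\|\le C/n$. The projection $\Pi$ annihilates $\mathbf Y_{A^c}$, and either $h=0$ or $\Pi\mathbf 1=0$. Thus $\Pi\mathbf\Psi_A=\Pi\mathbf U_A+\Pi\mathbf Y_AJ_{AA}$, and
$$K_{AA}-J_{AA}=\big(\mathbf U_A^\top\Pi\mathbf Y_A-(n-M)I\big)T_A^{-1}.$$
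Apply (5) to $v=T_A^{-1}w$ with $|w|=1$. Here $|\Pi\mathbf Y_Av|\le C/\sqrt n$ and $|v|\le C/n$. Replacing $r$ by $n-M$ costs at most $Ck/n\le C\Delta^2/n$, and symmetrisation does not increase the norm. Together with Proposition 6, this shows that for $n\ge CM$,
$$\|(\hat J-J)_{AA}\|\le C\Big(\frac\Delta{\sqrt n}+\frac{\Delta^2}n\Big),\qquad\frac\Delta{\sqrt n}=\sqrt{\frac{k+u}n}+\sqrt k\,e^{-cN_A},\tag{7}$$
with probability at least $1-Ce^{-u}-e^{-cn}$.

Taking $A=\{\lambda,\mu\}$ and $u=\sqrt n$, and letting $n\to\infty$, we deduce statement 2 from statement 1.

For (3), take $u=c'n\varepsilon^2$ with a small $c'>0$ depending only on $L$. If $u<k$, then (3) is trivial for suitable constants. Otherwise, the assumption on $N_A$ gives $\Delta/\sqrt n\le3\sqrt{c'}\,\varepsilon$, and the bound in (7) is smaller than $\varepsilon$. The exceptional probability $Ce^{-u}+e^{-cn}$ is at most the right hand side of (3). ∎

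### 4.6 Proof of Theorem 9

We write $f:=f_N(\beta)$ and begin with two preparations. For $\beta<1$, Lemma 20 gives $f\le-\frac12\ln(1-\beta)$, and it shows that all moments of $Y$ converge to those of $\mathcal N(0,1/(1-\beta))$. For $\beta\ge1$ we use
$$e^f=\sqrt{\frac N{2\pi\beta}}\int_{\mathbb R}\exp\Big(-N\Big(\frac{z^2}{2\beta}-\ln\cosh z\Big)\Big)dz.$$
If $\beta=1$, the function $z^2/(2\beta)-\ln\cosh z$ has its unique minimum at 0, where it behaves like $z^4/12$. If $\beta>1$, its minimum is negative. Laplace's method gives $f=\frac14\ln N+O(1)$ in the first case, and a positive limit for $f/N$ in the second.

Next, the expansion $H_l=\ln(l+\frac12)+\text{const}+O(l^{-2})$ gives $\psi_N(S)=\operatorname{artanh}\frac S{N+1}+O(N^{-2})$ for $|S|\le N/2$. Hence
$$\Psi=Y+\frac{Y^3/3-Y}N+O\big((1+|Y|^5)N^{-3/2}\big).\tag{8}$$
This also holds for $|S|>N/2$, where the error term dominates all the others.

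**Statement 1.** The first claim is contained in Theorem 8. For $0<\beta<1$, (8) gives
$$\tilde\beta=\frac{\mathbb E\Psi Y-1}{\mathbb EY^2}=1-\frac1{\mathbb EY^2}+\frac{\mathbb E(Y^4/3-Y^2)}{N\,\mathbb EY^2}+O(N^{-3/2}).$$
Since $\mathbb E(Y^4/3-Y^2)/\mathbb EY^2\to\beta/(1-\beta)$, the second claim follows from the first.

**Statement 2.** By Theorem 8, $\sigma_N^2=\mathbb V(\bar UY)/(\mathbb EY^2)^2$. Lemma 13 gives
$$\bar UY=VZ-V\Xi+(\Gamma+R)Y-(\tilde\beta-\beta)Y^2.$$
Conditioning on $Z$ shows $\mathbb EV^2Z^2\le C(1+\mathbb EY^2)$, and the Cauchy-Schwarz inequality shows $\mathbb EV^2\Xi^2\le C$. We have $|\Gamma+R|\le C(1+|\Gamma|)$, with $\Gamma$ independent of $Y$. The last term is bounded by $CNe^{-cN}\le C$. Thus $\mathbb E(\bar UY)^2\le C(1+\mathbb EY^2)$.

Convexity of $f_N$ yields $\mathbb EY^2=2f_N'(\beta)\ge\max\{1,2f/L\}$. So $\sigma_N^2\le C/(1+f)$, which tends to 0 for $\beta\ge1$. For $\beta<1$, (8) and the convergence of moments give $\mathbb V(\bar UY)\to2$, and therefore $\sigma_N^2\to2(1-\beta)^2$.

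**Statement 3.** We first show that
$$\mathbb P\{T<cn(1+f)\}\le Ce^{-cn(1+f)}.\tag{9}$$
For $f\le1$, this is Proposition 6, with bounded $n$ absorbed into $C$. For $f>1$, we use $\mathbb Ee^{-\beta Y^2/2}=e^{-f}$ and Markov's inequality:
$$\mathbb P\{T\le nf/L\}\le e^{\beta nf/(2L)}e^{-nf}\le e^{-nf/2}.$$
Now let $u:=c'\varepsilon^2n(1+f)$. We may assume $u\ge1$, as the claim is otherwise trivial. Apply Proposition 14 with $k=1$ and $\Pi=I_n$. Outside its exceptional event and the event in (9),
$$|\hat\beta-\beta|=\frac{|\mathbf U^\top\mathbf Y-n+1|}T\le C\Big(\frac\Delta{\sqrt T}+\frac{\Delta^2}T\Big),\qquad\frac\Delta{\sqrt T}\le C\big(\sqrt{c'}\,\varepsilon+e^{-cN}\big).$$
For small $c'$ and $N\ge C\ln(2/\varepsilon)$, the error is smaller than $\varepsilon$.

**Statement 4.** The density of the sample with respect to the uniform distribution is $e^{\beta T/2-nf}\ge e^{-nf}$. It remains to note that $|\check\beta|<\varepsilon$ implies $|\check\beta-\beta|\ge\varepsilon$. ∎

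## 5 Optimal Sample Sizes

We now ask how many observations any estimator needs. In this section all groups have the same size $N$. We measure an error matrix $E$ by one of the seminorms
$$\ell_{\rm op}(E):=\|E\|,\qquad\ell_{\max}(E):=\max_{\lambda,\mu}|E_{\lambda\mu}|,\qquad\ell_1(E):=|E_{11}|.$$

**Definition 15.** For each of these seminorms $\ell$, the *optimal sample size* is the least $n$ for which some estimator $\check J$ satisfies $\mathbb P\{\ell(\check J-J)\ge\varepsilon\}\le\delta$ for all admissible $(J,h)$. We denote the three values by $n_{\rm op}$, $n_{\max}$, and $n_1$.

**Theorem 16.** *Let $0<\varepsilon\le\frac1{12}$ and $0<\delta\le\frac1{16}$. For all $N\ge N_0(M,\varepsilon,L)$,*
$$n_{\rm op}\asymp\frac{M+\ln(1/\delta)}{\varepsilon^2},\qquad n_{\max}\asymp M+\frac{\ln(M/\delta)}{\varepsilon^2},\qquad n_1\asymp M+\frac{\ln(1/\delta)}{\varepsilon^2},$$
*with implied constants depending only on $L$. The estimator $\hat J$ attains all three orders.*

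The term $M$ in the last two formulas is caused by interacting large groups. For non-interacting groups, order $\ln M$ observations suffice for fixed entrywise accuracy, by Theorem 9. The same is true for the off-diagonal couplings when each group is a single voter [14]. The next lemma isolates this effect, following Eldan's argument for Gaussian vectors [9].

**Lemma 17.** *Let $1\le n\le M/2-1$. For all sufficiently large $N$, every estimator of $J_{11}$ has error at least $\frac14$ with probability at least $\frac15$ under some admissible $(J,0)$.*

*Proof.* For $\eta>0$ and a unit vector $v\perp e_1$, set
$$\Theta_*:=\operatorname{diag}(\tfrac12,\eta^4,\dots,\eta^4),\qquad\Theta_v:=\Theta_*+\tfrac12(e_1-\eta v)(e_1-\eta v)^\top.$$
The couplings $I-\Theta_*$ and $I-\Theta_v$ have first diagonal entry $\frac12$ and $0$, respectively. Their largest absolute row sums tend to 1 as $\eta\to0$, uniformly in $v$. They are therefore admissible for small $\eta$.

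Choose $v$ uniformly at random. It suffices to show that the law of the sample under $I-\Theta_*$ is within total variation distance $\frac35$ of the mixture of its laws under $I-\Theta_v$. The two error probabilities then sum to at least $\frac25$. By Lemma 20, it is enough to find a small $\eta$ for which the distance is strictly below $\frac35$ for samples from $\mathcal N(0,\Theta_*^{-1})$ and $\mathcal N(0,\Theta_v^{-1})$.

Write a Gaussian observation as $(y,x)\in\mathbb R\times\mathbb R^{M-1}$. Both sample laws are invariant under a common orthogonal transformation of all $x^{(t)}$. So their distance equals the distance between the laws of $(\mathbf y,\mathcal G)$, where $\mathbf y=(y^{(t)})_t$ and $\mathcal G$ is the $n\times n$ Gram matrix of the vectors $\eta^2x^{(t)}$. Under $\Theta_*$, this pair has law $\mathcal N(0,2I_n)\otimes\mathcal W_{M-1}$, in the notation of Lemma 21.

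Under $\Theta_v$, put $\zeta:=\eta\langle v,x\rangle$. The pair $(y,\zeta)$ has density proportional to
$$\exp\big(-\tfrac14y^2-\tfrac14(y-\zeta)^2-\tfrac12\eta^2\zeta^2\big).$$
As $\eta\to0$, it converges in total variation to a Gaussian pair with $y\sim\mathcal N(0,2)$. The component of $\eta^2x$ orthogonal to $v$ is standard Gaussian and independent of $(y,\zeta)$. Hence
$$\mathcal G=\mathcal G'+\eta^2\boldsymbol\zeta\boldsymbol\zeta^\top,$$
where $\mathcal G'\sim\mathcal W_{M-2}$ is independent of $(\mathbf y,\boldsymbol\zeta)$. The second summand tends to 0 in probability. The law $\mathcal W_{M-2}$ has a density, and translations are continuous in $L^1$. Thus the law of $(\mathbf y,\mathcal G)$ tends in total variation to $\mathcal N(0,2I_n)\otimes\mathcal W_{M-2}$. By Lemma 21, the limiting distance is at most $\frac12$. ∎

*Proof of Theorem 16.* The upper bounds follow from (3). We use $A=\mathbb N_M$ for $\ell_{\rm op}$, a union bound over the sets with $|A|\le2$ for $\ell_{\max}$, and $A=\{1\}$ for $\ell_1$.

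Lemma 17 shows that each optimal sample size is at least $M/4$. For the remaining terms, let $\alpha:=3\varepsilon\le\frac14$, and consider $J=\alpha vv^\top$ with $|v|=1$ and $h=0$. By Lemma 20 and Jensen's inequality, the likelihood ratio of one observation with respect to $\mathbb P_0$ has second moment
$$\frac{\mathbb E_0e^{\alpha\langle v,Y\rangle^2}}{\big(\mathbb E_0e^{\alpha\langle v,Y\rangle^2/2}\big)^2}\le(1-2\alpha)^{-1/2}e^{-\alpha}\le e^{2\alpha^2}.$$
Suppose $J_1,\dots,J_m$ are admissible matrices of this form whose $\ell$-distances from each other and from 0 are at least $2\varepsilon$. For an estimator as in Definition 15, the events $E_j:=\{\ell(\check J-J_j)<\varepsilon\}$ are disjoint. Each has probability at least $\frac12$ under its own parameter, and their union has probability at most $\delta$ under $J=0$. By the Cauchy-Schwarz inequality, each has probability at least $\frac14e^{-2n\alpha^2}$ under $J=0$. Therefore
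$$n\ge\frac{\ln(m/(4\delta))}{18\varepsilon^2}.$$
For $\ell_1$ we take $v=e_1$, and for $\ell_{\max}$ we take $v=e_1,\dots,e_M$. In both cases, $\ln(m/(4\delta))\ge\frac12\ln(m/\delta)$.

For $\ell_{\rm op}$, take a maximal family in $\{\pm M^{-1/2}\}^M$ whose pairwise inner products have modulus at most $\frac12$. Hoeffding's inequality gives $m\ge\frac12e^{M/8}$. The matrices $\alpha vv^\top$ have absolute row sums $\alpha$ and mutual distances at least $\frac34\alpha>2\varepsilon$. Finally, $\ln(m/(4\delta))\ge M/8+\frac14\ln(1/\delta)$. ∎

## Appendix

We collect the standard tools used above, followed by two short lemmas.

**Theorem 18 (Concentration).** *Let $u\ge1$.*

1. *Let $\mathbf V$ be an $n\times k$ matrix with independent, centred, sub-Gaussian entries, and $P$ a fixed orthogonal projection of rank $r$. Then $\|P\mathbf V\|\le C\sqrt{r+k+u}$ with probability at least $1-2e^{-u}$.*
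2. *A standard Gaussian $r\times k$ matrix satisfies $\|\mathbf G^\top\mathbf G-rI\|\le C(\sqrt{r(k+u)}+k+u)$ with probability at least $1-2e^{-u}$.*
3. *A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It exceeds its mean by more than $\sqrt{2u}$ with probability at most $e^{-u}$.*
4. *For $n$ i.i.d. points in $\mathbb R^M$, with probability at least $1-e^{-u}$, the empirical and true probabilities of every open half-space differ by at most $C\sqrt{(M+u)/n}$.*

See [18, Chapters 4, 5, and 8]. Statement 1 is the net argument of [18, Theorem 4.4.5], with one of the two nets taken in the range of $P$. Statement 2 is [18, Theorem 4.6.1]. Statement 4 combines [18, Theorem 8.3.23] with the bounded differences inequality.

**Theorem 19 (Sanov's Theorem and Contraction Principle [8]).** *The empirical measure of an i.i.d. sample from a law $P$ on a finite set satisfies a large deviation principle with speed $n$ and rate function the relative entropy $\mathrm{KL}(\cdot\|P)$. If a sequence satisfies a large deviation principle with good rate function $I_0$, then its image under a continuous map $F$ satisfies one with good rate function $y\mapsto\inf\{I_0(x):F(x)=y\}$.*

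**Lemma 20.** *Let $0\le\alpha<1$ and $|v|=1$. Then*
$$\mathbb E_0e^{\alpha\langle v,Y\rangle^2/2}\le(1-\alpha)^{-1/2},\qquad\mathbb E_0e^{\alpha|Y|^2/2}\le(1-\alpha)^{-M/2}.$$
*Fix $M$ and $n$, and let all group sizes tend to infinity. For $J\prec I$, the moments of $Y$ under $\mathbb P_{J,0}$ converge to those of $\mathcal N(0,(I-J)^{-1})$. For two mixing distributions on a compact set of such $J$, the total variation distance between the mixtures of $\mathbb P_{J,0}^{\otimes n}$ converges to the distance between the corresponding Gaussian mixtures.*

*Proof.* Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E_0e^{\langle w,Y\rangle}\le e^{|w|^2/2}$. Integration over a Gaussian $w$ gives both inequalities.

Under $\mathbb P_0^{\otimes n}$, the matrix $\mathbf Y$ converges in distribution to a standard Gaussian matrix. By uniform integrability, expectations converge for all continuous functions bounded by a multiple of $e^{\alpha\|\mathbf Y\|_F^2/2}$ with $\alpha<1$. This gives the convergence of moments, and of the normalising constants $\mathbb E_0e^{Y^\top JY/2}$.

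The total variation distance is half the $L^1(\mathbb P_0^{\otimes n})$ distance between the mixed likelihood ratios. By bounded convergence, replacing the normalising constants by their limits changes it by $o(1)$. The resulting integrand is a fixed continuous function of the kind just considered. ∎

**Lemma 21.** *Let $\mathcal W_d$ be the law of $\mathbf G\mathbf G^\top$ for a standard Gaussian $n\times d$ matrix $\mathbf G$. If $d\ge2n$, the total variation distance between $\mathcal W_d$ and $\mathcal W_{d+1}$ is at most $\frac12$.*

*Proof.* By [17, Section 3.2], $\mathcal W_d$ has density proportional to $(\det w)^{(d-n-1)/2}e^{-\operatorname{tr}w/2}$. Under this law, $\det w$ is a product of independent $\chi_j^2$ variables, $d-n<j\le d$. The density of $\mathcal W_{d+1}$ with respect to $\mathcal W_d$ is proportional to $\sqrt{\det w}$. Since $\mathbb V\chi_j\le1$, its second moment is
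$$\prod_{j=d-n+1}^d\frac j{(\mathbb E\chi_j)^2}\le\prod_{j=d-n+1}^d\frac j{j-1}=\frac d{d-n}\le2.$$
The claim follows from the Cauchy-Schwarz inequality. ∎
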